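# Learning Preference Distributions on the $m\times m$ Grid From Euclidean Distances Takes $\Theta(\sqrt{\log m})$ Grid Items

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to a constant factor, how many distinct items are needed to learn a distribution of user preferences on a planar grid when each user answers one distance query. Items and ideal points lie on the $m\times m$ integer grid, and a user reports the exact Euclidean distance to one item. On a line, two items are known to suffice. We prove that in the plane $\Theta(\sqrt{\log m})$ items are necessary and, when suitably placed, sufficient to identify every distribution. With these items, constrained least squares reaches total variation error $\varepsilon$ from $m^{2+o(1)}/\varepsilon^2$ users. This is within a factor $m^{o(1)}$ of what is needed when users reveal their ideal points. The item count is unchanged under known invertible noise. In fixed dimension $d\ge3$, we determine the number of items up to a factor $O(\sqrt{\log m})$.

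**Index Terms**—Preference learning, distribution learning, identifiability, lattice points on circles

## I. INTRODUCTION

We study the problem of learning a *population* of preferences from one distance measurement per user, introduced by Tatli, Nowak and Vinayak [1]. Each user has an unknown ideal point in a finite domain, is shown one item from the same domain, and reports the distance between the two. In general this does not locate the user. Many users shown the same item do, however, reveal the total mass on each circle around that item. The design question raised in [1] is how many items, and which ones, make the whole distribution identifiable. That work shows that any two items suffice on a line and leaves the theory in higher dimensions open.

In the plane, the answer depends on arithmetic. As Erdős observed [2], the $m\times m$ grid determines only $O(m^2/\sqrt{\log m})$ distinct distances. There are $m^2$ unknown masses, so no bounded number of items can work. Counting equations says nothing about whether they are independent, and they can be very dependent: items along an interior row of the grid, however many, cannot distinguish a point from its mirror image. The question is therefore: *can items be placed so that the number of equations is only a constant multiple of the number of unknowns, and can the resulting system be solved stably?*

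**Our contributions.** For exact Euclidean distances and items on the grid, we show that the least number of items is $\Theta(\sqrt{\log m})$ (Theorem 1). For our item set, inverting the linear system amplifies errors by at most $m^{o(1)}$. Hence one design has both the optimal order of items and a nearly optimal number of users (Theorem 2). We give versions for known invertible noise (Corollaries 1 and 2), and show that the number of items in fixed dimension $d\ge3$ is $m^{d-2+o(1)}$ (Theorem 3). The results are asymptotic, and the constants are not intended to be practical.

**Related works.** Populations of preferences have also been studied under comparison queries and graded queries [3], [4]. The closest result on distance distributions is by Jin and Zhou [5]. They show that $ds+1$ points in general position identify every positive measure with $s$ atoms in $\mathbb R^d$. For the full grid, this bound exceeds the number of grid points. Their smaller designs need separated or generic atoms, or adaptive and unrestricted placement. We know of no earlier bound of the right order for grid items.

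The continuous analogue of our problem is injectivity of the circular Radon transform [6]. The analogue with parallel lines in place of concentric circles belongs to discrete tomography [7].

Our proof borrows three ideas from coding theory: the peeling decoder [8], the use of longer equations as the unknown set thins out [9], and decoding along a moving front [10]. The use of incidence bounds to count isosceles triangles is also classical [11]. In coding one can design the equations freely. Here a single item fixes $m^{2-o(1)}$ equations at once, and the main work is to control their dependence.

Section II states the noiseless results and Section III treats noise. Section IV contains the proofs. Section V covers higher dimensions, and Section VI lists open problems.

## II. NOISELESS CASE: DISCRETE 2D SETTING

### A. Problem Setup

Let $G=[m]^2$, let $\mathbf p^*$ be an unknown probability mass function on $G$, and let $\mathcal S\subseteq G$ be the item set. A user at $x$ who is shown $a\in\mathcal S$ reports the Euclidean distance $|x-a|$. Write
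$$C(a,x)=\{y\in G:\ |y-a|=|x-a|\}.$$
The measurement matrix $\mathbf M$ has one row for each item $a$ and each distinct circle $C(a,x)$, namely the indicator of that circle. Let $K$ be the number of rows. The conditional distributions of the answers form the vector
$$\mathbf q=\mathbf M\mathbf p^*. \tag{1}$$

We call $\mathcal S$ *identifying* if $\mathbf q$ determines $\mathbf p^*$ for every $\mathbf p^*$. This is equivalent to $\mathbf M$ having full column rank. Indeed, a kernel vector sums to zero, so a small multiple of it can be added to the uniform distribution. Let $\kappa_2(m)$ be the least size of an identifying set.

If the masses outside a set $P\subseteq G$ are known, a circle that meets $P$ in just one point reveals the mass there. One *round of peeling* replaces $P$ by
$$\Phi(P)=P\setminus\{x:\ C(a,x)\cap P=\{x\}\text{ for some }a\in\mathcal S\}.$$
If $\Phi^R(G)=\emptyset$ for some $R$, then $\mathcal S$ is identifying.

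**Example 1.** Take $m=3$ and $\mathcal S=\{(1,1),(1,2)\}$. The first round resolves $(1,1)$, $(2,2)$, $(3,3)$, $(1,2)$ and $(3,2)$. The second resolves the other four points.

**Remark 1.** Both modelling conventions matter. One generic item off the grid would separate all grid points, so we keep items in the domain, as in [1]. For the $\ell_\infty$ distance, which matches the 2D measurement row displayed in [1], each item gives $O(m)$ equations, and $\Omega(m)$ items are necessary. The same holds for the $\ell_1$ distance and for Euclidean distances rounded to integers.

### B. Identifiability

Logarithms are natural unless a base is shown, so $\log 2=0.693\ldots$

**Theorem 1** (Identifiability, Noiseless case). *There are absolute constants $\gamma,C>0$ such that the following hold for $m\ge2$ in the model (1).*

*(i) Every identifying set $\mathcal S\subseteq G$ has $|\mathcal S|\ge\gamma\sqrt{\log m}$.*

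*(ii) There is a set $\mathcal S\subseteq G$ with $|\mathcal S|\le C\sqrt{\log m}$ and $\Phi^R(G)=\emptyset$, where $R\le(\log m)^{\log 2+o(1)}$ as $m\to\infty$.*

*In particular, $\kappa_2(m)=\Theta(\sqrt{\log m})$.*

The set in (ii) consists of random points from nested discs around a bounded number of centers. It works with probability $1-o(1)$.

Transposing $\mathbf M$ gives an equivalent statement about $\kappa_2(m)$. Every function on $G$ is a sum of $O(\sqrt{\log m})$ radial functions with fixed centers in $G$, and this order cannot be improved.

### C. Recovery Guarantees

Assign $n_q$ independent users to each item, so that there are $N=n_q|\mathcal S|$ users in total. Let $\hat{\mathbf q}$ be the empirical version of $\mathbf q$. We use the estimator of [1]:
$$\mathbf p_{\rm sol}=\arg\min\{\|\mathbf M\mathbf p-\hat{\mathbf q}\|_2:\ \mathbf p\ge0,\ \mathbf 1^T\mathbf p=1\}. \tag{2}$$

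**Theorem 2.** *Let $m$ be sufficiently large, let $\mathcal S$ be as in Theorem 1(ii), and put $\Lambda=\exp((\log m)^{0.7})=m^{o(1)}$. Then*
$$\|f\|_1\le\Lambda\|\mathbf Mf\|_1\qquad\text{for all }f\in\mathbb R^G. \tag{3}$$
*For every $\mathbf p^*$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$TV(\mathbf p^*,\mathbf p_{\rm sol})\le C'\Lambda\sqrt{\frac{m^2\log m\,\log(e/\delta)}{N}}, \tag{4}$$
*where $C'$ is an absolute constant.*

Thus, for fixed $\delta$, error $\varepsilon$ is reached with $m^{2+o(1)}/\varepsilon^2$ users. For small $\varepsilon$, order $m^2/\varepsilon^2$ users are necessary even when their ideal points are observed directly [12].

## III. NOISY CASE: DISCRETE 2D SETTING

Suppose that the answer to item $a$ passes through a known channel on the set of distances attainable from $a$, independently across users. Let $\mathbf T$ be the block diagonal matrix formed by these square, column-stochastic channel matrices. Then $\mathbf q_{\rm noise}=\mathbf T\mathbf M\mathbf p^*$.

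### A. Identifiability

**Corollary 1** (Identifiability, Noisy case). *If the channel of every item in $G$ is known and invertible, the least size of an identifying set is $\Theta(\sqrt{\log m})$.*

### B. Recovery Guarantees

**Corollary 2** (Recovery guarantee, Noisy case). *Let $m$ and $\mathcal S$ be as in Theorem 2, and let $\mathbf T$ be known and invertible. Solve (2) with $\mathbf T\mathbf M$ and $\hat{\mathbf q}_{\rm noise}$ in place of $\mathbf M$ and $\hat{\mathbf q}$. Then (4) holds with its right side multiplied by the induced norm $\|\mathbf T^{-1}\|_1$.*

## IV. PROOFS

We identify $\mathbb Z^2$ with the Gaussian integers $\mathbb Z[i]$ and call $|v|^2$ the norm of $v$. We use three published results.

- **(F1)** (Landau [13]) The number of integers up to $X$ that are sums of two squares is $O(X/\sqrt{\log X})$.
- **(F2)** (Kubilius [14]) For some $\gamma_0>0$, uniformly over arcs $I$ of the unit circle, the number of Gaussian primes with norm at most $X$ and argument in $I$ is
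$$\frac{2|I|}{\pi}\int_2^X\frac{dt}{\log t}+O\big(Xe^{-\gamma_0\sqrt{\log X}}\big).$$
- **(F3)** (Szemerédi–Trotter [15]) For $t\ge2$, the number of lines containing at least $t$ of $n$ given points in the plane is $O(n^2/t^3+n/t)$.

We also use Mertens' estimates
$$\sum_{p\le X,\ p\equiv1\ (4)}\frac1p=\tfrac12\log\log X+O(1),\qquad \sum_{p\le X}\frac{\log p}{p}=\log X+O(1).$$
By the first, the reciprocal norms of the non-associate Gaussian primes of norm at most $X$ sum to $\log\log X+O(1)$.

### A. Proof of Theorem 1

Squared distances in $G$ are sums of two squares below $2m^2$. By (F1),
$$K=O\big(|\mathcal S|\,m^2/\sqrt{\log m}\big). \tag{5}$$
Full column rank requires $K\ge m^2$, which proves (i).

For (ii) we may assume that $m$ is large, since $\mathcal S=G$ handles bounded $m$. We enclose the unresolved set in a disc and clear a thin layer at its boundary. A first group of items makes the unresolved points in the layer sparse (Steps III and IV). A second group removes them all (Step V). Because nothing is left behind, the same items can be reused for every layer at the cost of a union bound.

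**Step I: A finite set of centers.** The four lines through $0$ with directions $1$, $i$ and $1\pm i$ cut the plane into eight open *octants*. Each nontrivial symmetry of $\mathbb Z[i]$ fixing $0$ moves every octant to a different one. We will work inside one octant, so that these symmetries cause no equal distances. For an octant $\mathcal O$, let $\mathcal O^\epsilon$ be the set of its points at distance more than $\epsilon$ from its boundary.

**Lemma 1.** *There are a finite set $\mathcal C\subset(0,1)^2$ and $\epsilon_0>0$ with the following property. For every nonempty compact $P\subseteq[0,1]^2$, there are $c\in\mathcal C$ and an octant $\mathcal O$ such that*
$$x\in P,\quad |x-c|^2\ge\max_{y\in P}|y-c|^2-\epsilon_0\quad\Longrightarrow\quad x-c\in\mathcal O^{\epsilon_0}.$$

*Proof.* Fix $P$ and a unit vector $w$. Suppose that $c$ and $c'$ have farthest points $x=c+tw$ and $x'=c'+t'w$ in $P$, with $t,t'\ge0$. If $c-c'$ is not parallel to $w$, then
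$$\langle x-c,w\rangle=|x-c|\ge|x'-c|>\langle x'-c,w\rangle.$$
Thus $\langle x,w\rangle>\langle x',w\rangle$, and symmetry gives the opposite inequality, a contradiction. So the centers that have a farthest point in direction $w$ lie on one line.

Choose $c_1\in(0,1)^2$ off the lines belonging to the eight boundary directions of the octants. Let $x^*$ be a farthest point from $c_1$, so that $x^*-c_1$ lies in an octant $\mathcal O$. Move $c_1$ a short distance directly away from $x^*$, to $c\in(0,1)^2$. By the equality case of the triangle inequality, $x^*$ is the unique farthest point from $c$. Also $x^*-c\in\mathcal O$.

Suppose $P_n\to P$ in Hausdorff distance, and $x_n\in P_n$ maximizes the squared distance from $c$ to within $1/n$. Then $x_n\to x^*$. Hence, for some $\epsilon_P>0$, the implication holds with $(c,\mathcal O,\epsilon_P)$ for all sets in a neighborhood of $P$. The nonempty compact subsets of $[0,1]^2$ form a compact space. Take a finite subcover and the least of its $\epsilon_P$. $\square$

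**Step II: The item set and the reduction to one layer.** Put
$$L=\log\log m,\quad r=2^{L/2},\quad Q=2^{2\sqrt L},\quad J=\lceil5\log_2L\rceil,\quad J'=\lceil10L\rceil,$$
$$\beta_j=Q^{-6j-6},\qquad \Delta_j=r^{-2}Q^{-6j-3},\qquad D=\Delta_{J+1}m/L^2.$$
The number $Q$ exceeds every fixed power of $L$, while $Q^J=(\log m)^{o(1)}$. Therefore, uniformly for $0\le j\le J+1$,
$$r=(\log m)^{(\log2)/2},\qquad \beta_j=(\log m)^{-o(1)}\to0,\qquad \Delta_j=(\log m)^{-\log2+o(1)}.$$

For each $c\in m\mathcal C$, draw the following items independently.

- For $0\le j\le J$, draw $k_j=\lceil C_02^{-j/2}\sqrt{\log m}\,\rceil$ *stage-$j$ items* uniformly from the lattice points within $\beta_jm$ of $c$. The constant $C_0$ is fixed in Step IV.
- Draw $J'$ *final pairs* $\{a,a+1\}$, with $a$ uniform among the lattice points within $D$ of $c$.

All these points lie in $G$, and there are $O(\sqrt{\log m})$ of them. They form $\mathcal S$.

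A *front* is a triple $(c,\mathcal O,H)$, where $c\in m\mathcal C$, $\mathcal O$ is an octant, and $H\in[0,3]$. For a given front, set
$$h(x)=|x-c|^2/m^2,\qquad \Gamma=G\cap(c+m\mathcal O^{\epsilon_0}),$$
$$\Sigma_j=\{x\in\Gamma:\ H-\Delta_j\le h(x)\le H\}.$$
A set $P\subseteq G$ *fits* the front if $P\cap\{h\ge H-\Delta_0\}\subseteq\Sigma_0$.

**Proposition 1.** *Fix a front. With probability at least $1-(\log m)^{-2}$, every $P$ that fits it satisfies*
$$\Phi^{J+1+J'}(P)\subseteq\{h<H-\Delta_{J+1}/2\}.$$

We first deduce (ii). There are $O(1/\Delta_{J+1})=o(\log m)$ fronts in which $H$ is a multiple of $\Delta_{J+1}/4$. With probability $1-o(1)$, the conclusion holds for all of them.

Given a nonempty $P$, apply Lemma 1 to $P/m$ to choose $c$ and $\mathcal O$. Let $H$ be the least multiple of $\Delta_{J+1}/4$ that is at least $\max_Ph$. Since $\Delta_0<\epsilon_0$, the set $P$ fits this front. After $O(L)$ rounds, either the set is empty or $\max_Ph$ has dropped by at least $\Delta_{J+1}/4$.

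There are $|\mathcal C|$ such maxima, one for each center. They lie in $[0,2]$ and never increase. So peeling ends within $O(L/\Delta_{J+1})=(\log m)^{\log2+o(1)}$ rounds, as claimed.

It remains to prove Proposition 1. Fix a front and consider only the items drawn for its center $c$. They lie within $o(m)$ of $c$, so for each such item $a$,
$$x\in\Gamma\quad\Longrightarrow\quad x-a\in\mathcal O\ \text{ and }\ \epsilon_0m/2\le|x-a|\le\sqrt2\,m. \tag{6}$$
For $y\in C(a,x)$, write $b=c-a$, $v=x-a$ and $v'=y-a$. Let $\phi,\phi'\in[0,\pi]$ be the angles that $v$ and $v'$ make with $b$. Expanding $|v-b|^2$ and $|v'-b|^2$ gives
$$m^2\big(h(y)-h(x)\big)=2|v||b|(\cos\phi-\cos\phi'). \tag{7}$$

**Step III: Circles with few lattice points.** We use circles whose squared radius has about $L/2$ prime factors, which is the typical number for a sum of two squares. Such a circle has roughly $r$ lattice points.

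Let $g_0\in(0,1)$ be a small constant and $z_0$ a large one. Implied constants below do not depend on $g_0$ or $z_0$ unless indicated, and $m$ is large in terms of both.

For each prime $p\equiv1\pmod4$ with $z_0<p\le m^{1/10}$, fix a factorization $p=\rho_p\bar\rho_p$. Let $\mathcal F$ consist of all products that use, for each such $p$, at most one of $\rho_p$ and $\bar\rho_p$. Its elements are primitive lattice vectors, no two of which are associates. Let $\omega(u)$ be the number of factors of $u$, and define
$$Z=\prod_p(1+1/p)\asymp_{z_0}\sqrt{\log m},\qquad \mu(u)=\frac{2^{-\omega(u)}}{Z|u|^2},$$
$$\mathcal F^*=\{u\in\mathcal F:\ |u|^2\le m,\ |\omega(u)-L/2|\le2\sqrt L\}.$$

Then $\mu$ is a probability distribution on $\mathcal F$ under which each $p$ is used independently with probability $1/(p+1)$. The mean of $\omega$ is $L/2+O_{z_0}(1)$, and its variance is at most its mean. The mean of $\log|u|^2$ is at most $\frac1{10}\log m+O(1)$. The Chebyshev and Markov inequalities give $\mu(\mathcal F^*)\ge1/2$.

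Fix a stage $0\le j\le J$, and put $g_j=g_02^j\le2L^5$. For $u\in\mathcal F^*$ put $\theta_u=g_j2^{-\omega(u)}$. Then
$$g_0/(rQ)\le\theta_u\le\theta^*:=g_jQ/r.$$
For $x\in\Gamma$, let $\hat x=(x-c)/|x-c|$ and define the rectangle
$$\mathcal R(x,\theta)=\{(s+it)\hat x:\ \beta_jm/4\le s\le\beta_jm/2,\ |t|\le\theta\beta_jm/4\}.$$

A stage-$j$ item $a$ *suits* $x$ if, for some $u\in\mathcal F^*$ and some Gaussian prime $\varpi$,
$$x-a=u\varpi\qquad\text{and}\qquad c-a\in\mathcal R(x,\theta_u).$$
By (6), $|\varpi|^2\gg m$, so $u$ is determined by $a$ and $x$. Let $A_x$ be the event that a random stage-$j$ item suits $x$.

**Lemma 2.** *The constants $g_0$, $z_0$ and $\gamma_1>0$ can be chosen so that the following hold for $0\le j\le J$ and $x\in\Sigma_{j+1}$.*

*(a) $\Pr(A_x)\ge2\lambda_j$, where $\lambda_j=\gamma_12^j/\sqrt{\log m}$.*

*(b) On $A_x$, the circle $C(a,x)$ lies in $\{h\ge H-\Delta_j\}$.*

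*(c) Put $\nu_j(x,y)=\Pr(y\in C(a,x)\mid A_x)$ for $y\in\Sigma_j\setminus\{x\}$, and $\nu_j(x,y)=0$ for other $y$. Then*
$$\sum_y\nu_j(x,y)\le2^j/4,\qquad \max_y\nu_j(x,y)\le m^{-1/2}.$$

*(d) $\Pr(A_x\cap A_{x'})\le(\log m)^{-0.6}$ for every $x'\in\Sigma_{j+1}\setminus\{x\}$.*

*Proof.* (a) Fix $u\in\mathcal F^*$ and put $Y=m/|u|\ge\sqrt m$. The items that suit $x$ through $u$ correspond to the Gaussian primes in the rectangle $u^{-1}(x-c+\mathcal R(x,\theta_u))$. This rectangle lies at distance $\asymp Y$ from $0$. Its sides are at least $Y/\log m$, and its area is $\theta_u\beta_j^2Y^2/8$.

Apply (F2) to polar cells of angular width $(\log m)^{-2}$ and radial width $Y(\log m)^{-2}$. The cells that meet the boundary of the rectangle have negligible total area. So the number of primes in the rectangle is comparable to its area divided by $\log m$. Hence
$$\Pr(a\text{ suits }x\text{ through }u)\asymp\frac{\theta_u}{|u|^2\log m}=\frac{g_jZ}{\log m}\,\mu(u). \tag{8}$$
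Summing over $\mathcal F^*$ proves (a), with $\gamma_1$ depending on $g_0$ and $z_0$.

(b) On $A_x$, the angle between $b$ and $\hat x$ is at most $\theta_u$. The direction of $v=(x-c)+b$ lies between these two, so $\phi\le\theta_u$. By (7), every $y\in C(a,x)$ satisfies
$$h(x)-h(y)\le2\beta_j\theta_u^2\le8L^{10}Q^{-1}\Delta_j\le\Delta_j/2.$$
Since $h(x)\ge H-\Delta_{j+1}\ge H-\Delta_j/2$, this proves (b).

(c) The event $y\in C(a,x)$ confines $a$ to a line, so it has probability $O(1/(\beta_jm))$. Together with (a), this bounds the maximum.

For the sum, suppose that $A_x$ holds and that $y\in C(a,x)\cap\Sigma_j$ with $y\ne x$. Then
$$h(y)-h(x)\le\Delta_{j+1}=\beta_jr^{-2}Q^{-3}\le\beta_j\theta_u^2.$$
Since $|v||b|\gg\beta_jm^2$, equation (7) gives $\phi'=O(\theta_u)$. Thus both $v$ and $v'$ have argument $\arg\hat x+O(\theta_u)$.

By unique factorization, $v'$ equals $\zeta v\bar\xi/\xi$ or $\zeta\bar v\xi/\bar\xi$, for a unit $\zeta$ and a subproduct $\xi$ of $u$. By (6), $v$ and $v'$ are distinct points of one octant, so $\xi\neq1$. Comparing arguments, $\arg\xi$ lies within $O(\theta_u)$ of
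$$\tfrac\pi4\mathbb Z\ \cup\ \big(\arg\hat x+\tfrac\pi4\mathbb Z\big).$$
Call this union of 16 arcs $I(\theta_u)$. Each $\xi$ accounts for at most eight points $y$. By (8), the conditional probability of $u$ given $A_x$ is $O(\mu(u))$. Therefore
$$\sum_y\nu_j(x,y)\ll\sum_{u\in\mathcal F^*}\mu(u)\,\#\{\xi\in\mathcal F:\ \xi\mid u,\ \xi\ne1,\ \arg\xi\in I(\theta_u)\}. \tag{9}$$

*Terms with $|\xi|^2\le e^{L^5}$.* Distinct primitive vectors of norm at most $2X$ make an angle of at least $1/(2X)$. Thus $O(1+\theta^*X)$ elements of $\mathcal F$ have norm in $(X,2X]$ and argument in $I(\theta^*)$. Each divides $u$ with $\mu$-probability at most $|\xi|^{-2}$. Summing over $X=z_0,2z_0,4z_0,\ldots$ bounds these terms by
$$O(1/z_0+\theta^*L^5)=O(1/z_0)+o(1).$$

*Terms with $|\xi|^2>e^{L^5}$.* Write $\xi=\xi'\rho$, where $\rho$ is the factor of largest norm, and write $u=\eta\xi$. Since $\omega(u)\le L$, we have $|\rho|^2>e^{L^4}$.

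Fix $\eta$ and $\xi'$. This fixes $\theta_u=g_j2^{-\omega(\eta)-\omega(\xi')-1}$ and confines $\arg\rho$ to 16 arcs of length $O(\theta_u)$. It also confines $|\rho|^2$ to $(X,m^{1/10}]$, where $X$ is the maximum of $e^{L^4}$ and the norms of the factors of $\xi'$. Partial summation in (F2), applied to these arcs and to the full circle, gives
$$\sum_{\rho\text{ in the arcs}}|\rho|^{-2}\ll\theta_u\sum_{\rho}|\rho|^{-2}+e^{-\gamma_0L^2/2}.$$
Both sums run over the primes in $\mathcal F$ with norm above $X$.

Now multiply by $2^{-\omega(\eta)-\omega(\xi')-1}/(Z|\eta\xi'|^2)$ and sum over all $\eta,\xi'\in\mathcal F$. The product $\xi'\rho$ determines $\xi'$ and $\rho$, so the total is
$$\ll\frac{g_j}{Z}\Big(\sum_{\xi\in\mathcal F}\frac{4^{-\omega(\xi)}}{|\xi|^2}\Big)^2+Ze^{-\gamma_0L^2/2}
=g_j\prod_p\frac{(1+\frac1{2p})^2}{1+\frac1p}+o(1).$$
The last product is bounded. Hence (9) is $O(g_02^j+1/z_0)+o(1)$. We fix $g_0$ and $z_0$ so that the resulting bound is at most $2^j/4$.

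(d) We use Brun's pure sieve. Put $w=x'-x$. Let $\rho$ range over the non-associate Gaussian primes of norm at most $m^{1/L^2}$ that do not divide $w$. Set $\chi_\rho(v)=\frac12$ if $\rho$ divides $v$ or $v+w$, and $\chi_\rho(v)=0$ otherwise. The two residue classes are distinct, so $\chi_\rho$ has mean $|\rho|^{-2}$.

On $A_x\cap A_{x'}$, each of $v$ and $v+w$ is divisible by at most $L/2+2\sqrt L$ of these primes. Therefore
$$\prod_\rho(1-\chi_\rho(v))\ge(rQ)^{-2}\qquad\text{and}\qquad v\in\mathcal R^*:=x-c+\mathcal R(x,\theta^*). \tag{10}$$

Let $E_t$ denote the $t$-th elementary symmetric polynomial, and put $n=2\lceil5L\rceil$. For numbers $y_\rho\in[0,1]$, the Bonferroni inequalities give
$$\prod_\rho(1-y_\rho)\le\sum_{t=0}^n(-1)^tE_t(y)\le\prod_\rho(1-y_\rho)+E_{n+1}(y).$$
Apply the left inequality to $y_\rho=\chi_\rho(v)$ and sum over the lattice points of $\mathcal R^*$. By the Chinese remainder theorem, each monomial sums to $\operatorname{area}(\mathcal R^*)\prod|\rho|^{-2}+O(m)$, the product being over the primes in that monomial. There are $m^{o(1)}$ monomials. The right inequality, with $y_\rho=|\rho|^{-2}$ and $\sum_\rho|\rho|^{-2}\le L$, then yields
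$$\sum_{v\in\mathcal R^*}\prod_\rho(1-\chi_\rho(v))\le\operatorname{area}(\mathcal R^*)\Big(\prod_\rho(1-|\rho|^{-2})+\frac{L^{n+1}}{(n+1)!}\Big)+m^{1+o(1)}.$$

By Mertens' estimate, the product over all primes of norm at most $m^{1/L^2}$ is $O(L^2/\log m)$. Omitting the $O(\log m)$ prime divisors of $w$ costs a factor $O(L)$. The factorial term is at most $(e/10)^{10L}\le1/\log m$, and $\operatorname{area}(\mathcal R^*)=m^{2-o(1)}$. So the sum is $O(\operatorname{area}(\mathcal R^*)L^3/\log m)$. With (10), this gives
$$\Pr(A_x\cap A_{x'})\ll\frac{(rQ)^2\theta^*L^3}{\log m}=(\log m)^{(\log2)/2-1+o(1)}.$$
Since $(\log2)/2-1<-0.65$, (d) follows. $\square$

**Step IV: Thinning the layer.** Put $U_0=\Sigma_0$. For $0\le j\le J$, obtain $U_{j+1}$ from $U_j\cap\Sigma_{j+1}$ by deleting each $x$ for which some stage-$j$ item $a$ suits $x$ and satisfies $C(a,x)\cap U_j=\{x\}$. These sets depend on the front and the items, but not on $P$. Fix $C_0=10/\gamma_1$.

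**Lemma 3.** *For every $x$, $\Pr(x\in U_{J+1})\le e^{-L^2}$.*

*Proof.* Define the *blocked* points and the unblocked survivors by
$$B_j=\Big\{x\in\Sigma_{j+1}:\ \sum_{y\in U_j}\nu_j(x,y)>\tfrac12\Big\},\qquad V_j=U_{j+1}\setminus B_j.$$
Let $\psi_j=\max_x\Pr(x\in B_j)$. By Lemma 2(c), $\psi_0=0$.

Condition on the stages before $j$. They determine $U_j$ and $B_j$. For an unblocked $x\in U_j\cap\Sigma_{j+1}$, the event that a given stage-$j$ item deletes $x$ is contained in $A_x$ and has probability at least $\lambda_j$.

Put $s=\lceil L^3\rceil$ and take $t\le s$ distinct such points. By Lemma 2(d), a given item deletes at least one of them with probability at least
$$t\lambda_j-t^2(\log m)^{-0.6}\ge t\lambda_j/2.$$
The $k_j$ items are independent, and $k_j\lambda_j/2\ge5\cdot2^{j/2}$. Removing the conditioning, we obtain for any distinct $x_1,\dots,x_t$ with $t\le s$,
$$\Pr(x_1,\dots,x_t\in V_j)\le\sigma_j^t,\qquad\sigma_j:=\exp(-5\cdot2^{j/2})\le2^{-j-3}. \tag{11}$$

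Let $j<J$ and $x\in\Sigma_{j+2}$, and put $X=\sum_{y\in V_j}\nu_{j+1}(x,y)$. Expand $X^s$ as a sum over $s$-tuples. Each entry of a tuple is either new, and contributes a factor $\sigma_j$ in (11), or repeats one of fewer than $s$ earlier entries. By Lemma 2(c),
$$\mathbb EX^s\le\big(\sigma_j2^{j+1}/4+sm^{-1/2}\big)^s\le8^{-s}.$$
Thus $\Pr(X>1/4)\le2^{-s}$. Markov's inequality also gives
$$\Pr\Big(\sum_{y\in B_j}\nu_{j+1}(x,y)>\tfrac14\Big)\le2^{j+1}\psi_j.$$
Since $U_{j+1}\subseteq B_j\cup V_j$, we conclude that $\psi_{j+1}\le2^{j+1}\psi_j+2^{-s}$. Hence $\psi_J\le2^{O(J^2)-s}$. Finally $2^{J/2}\ge L^{5/2}$, so
$$\Pr(x\in U_{J+1})\le\psi_J+\sigma_J\le e^{-L^2}.\qquad\square$$

**Step V: Removing a sparse set.** A sparse set may be concentrated on a few lines, and reflections along such a line produce many equal distances. Using two adjacent items removes the effect of the richest line through each point.

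**Lemma 4.** *Fix $U\subseteq\Gamma$, and let $\{a,a+1\}$ be a random final pair. Let $U'$ be the set of $x\in U$ for which both $C(a,x)$ and $C(a+1,x)$ contain another point of $U$. Then*
$$\mathbb E\,\frac{|U'|}{m^2}\le\Big(\frac{|U|}{m^2}\Big)^{3/2}(\log m)^4.$$

*Proof.* Let $n=|U|$; we may assume $n\ge2$. Consider only lines $\ell$ that contain at least two points of $U$, and let $w_\ell$ be a primitive direction vector of $\ell$. For each $x\in U$, fix a line $\ell_x$ through $x$ that contains the most points of $U$.

Suppose that both $C(a,x)$ and $C(a+1,x)$ contain another point of $U\cap\ell_x$, and put $w=w_{\ell_x}$. For a nonzero integer $t$, the equality $|x+tw-a|=|x-a|$ means $2\langle x-a,w\rangle=-t|w|^2$. Subtracting the corresponding equation for $a+1$ shows that $|w|^2$ divides $2\operatorname{Re}w$. Since $w$ is primitive, this forces $|w|^2\le2$. The other point is then the reflection of $x$ in a horizontal, vertical or diagonal line through $a$, contrary to (6).

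So for each $x\in U'$, one of $a$ and $a+1$ lies on the perpendicular bisector of $x$ and some $y\in U\setminus\ell_x$. Let $\ell$ be the line through $x$ and $y$. The bisector has at most $1+2D/|w_\ell|\ll m/|w_\ell|$ lattice points in any disc of radius $D$. Therefore
$$\mathbb E|U'|\ll\frac m{D^2}\sum_{x\in U}\ \sum_{\ell\ni x,\ \ell\ne\ell_x}\frac{|\ell\cap U|}{|w_\ell|}. \tag{12}$$

Split the pairs $(x,\ell)$ into $O(\log^2m)$ dyadic classes, given by $t\le|\ell\cap U|<2t$ and $W\le|w_\ell|<2W$. Let $\mathcal I$ be the size of one class. Counting directions gives $\mathcal I\ll nW^2$.

We claim that also $\mathcal I\ll n^2/t^2$. If $t\le\sqrt n$, then (F3) allows $O(n^2/t^3)$ lines, and each occurs in fewer than $2t$ pairs. If $t>\sqrt n$, then (F3) allows $O(n/t)$ lines with at least $t$ points. The map $(x,\ell)\mapsto(\ell,\ell_x)$ is an injection into pairs of such lines. This proves the claim.

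The geometric mean of the two bounds is $\mathcal I\ll n^{3/2}W/t$. Each class thus contributes $O(n^{3/2})$ to the double sum in (12). The lemma follows because $(m/D)^2=(\log m)^{2\log2+o(1)}$ and $2\log2<2$. $\square$

**Step VI: Proof of Proposition 1.** Starting from $U_{J+1}$, apply the operation $U\mapsto U'$ with the $J'$ final pairs in turn. Call the resulting sets $U_{J+2},\dots,U_{J+1+J'}$.

By Lemma 3, the density $|U_{J+1}|/m^2$ is at most $e^{-L^2/2}$, except with probability at most $e^{-L^2/2}$. Each final pair is independent of the set to which it is applied. By Lemma 4, it takes a density $\alpha\le e^{-L^2/2}$ to at most $\alpha^{5/4}$, except with probability at most $e^{-L^2/8}(\log m)^4$.

Since $(5/4)^{J'}\ge(\log m)^2$, the last density is then below $m^{-2}$. Thus $U_{J+1+J'}=\emptyset$ with probability at least $1-(\log m)^{-2}$.

Now let $P$ be any set that fits the front, and write $P_t=\Phi^t(P)$. We claim that
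$$P_j\cap\{h\ge H-\Delta_j\}\subseteq U_j\qquad(0\le j\le J+1).$$
For $j=0$, this is the definition of fitting. Assume it for some $j\le J$, and take $x\in P_j$ with $h(x)\ge H-\Delta_{j+1}$ and $x\notin U_{j+1}$. Then $x\in U_j\cap\Sigma_{j+1}$, so some item $a$ suits $x$ and has $C(a,x)\cap U_j=\{x\}$. By Lemma 2(b) and the induction hypothesis, $C(a,x)\cap P_j\subseteq U_j$. So $x$ is peeled in the next round, which proves the claim.

By (7), $h$ varies by at most $\tau=6D/m$ along any circle around an item of a final pair. The same induction therefore gives
$$P_{J+1+t}\cap\{h\ge H-\Delta_{J+1}+t\tau\}\subseteq U_{J+1+t}\qquad(0\le t\le J').$$
We have $J'\tau\le\Delta_{J+1}/2$. Taking $t=J'$ proves Proposition 1 and completes the proof of Theorem 1. $\square$

### B. Proof of Theorem 2

Put $k=|\mathcal S|$, $P_t=\Phi^t(G)$ and $s_t=\sum_{x\notin P_t}|f(x)|$. For each $x\in P_t\setminus P_{t+1}$, choose a row whose circle meets $P_t$ only in $x$. These rows are distinct. The value $|f(x)|$ is at most the absolute value of that entry of $\mathbf Mf$, plus the sum of $|f|$ over the rest of the circle.

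Every point lies in exactly $k$ rows, so
$$s_{t+1}\le(k+1)s_t+\|\mathbf Mf\|_1.$$
It follows that $\|f\|_1=s_R\le(k+1)^R\|\mathbf Mf\|_1$. Since $\log2<0.7$, this gives (3).

As in [1], $\mathbf M\mathbf p_{\rm sol}$ is the Euclidean projection of $\hat{\mathbf q}$ onto a closed convex set containing $\mathbf q$. Hence $\|\mathbf M\mathbf p_{\rm sol}-\mathbf q\|_2\le\|\hat{\mathbf q}-\mathbf q\|_2$, and (3) gives
$$\|\mathbf p_{\rm sol}-\mathbf p^*\|_1\le\Lambda\sqrt K\,\|\hat{\mathbf q}-\mathbf q\|_2.$$

We have $\mathbb E\|\hat{\mathbf q}-\mathbf q\|_2^2\le k/n_q$. Changing one answer moves $\hat{\mathbf q}$ by at most $\sqrt2/n_q$ in Euclidean norm. By the bounded differences inequality, with probability at least $1-\delta$,
$$\|\hat{\mathbf q}-\mathbf q\|_2\le\frac{k}{\sqrt N}\Big(1+\sqrt{\log(1/\delta)}\Big).$$
Finally, $k=O(\sqrt{\log m})$, and $K=O(m^2)$ by (5). This proves (4). $\square$

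### C. Proofs of Corollaries 1 and 2

When $\mathbf T$ is invertible, $\mathbf T\mathbf M$ and $\mathbf M$ have the same kernel. This proves Corollary 1. By (3),
$$\|f\|_1\le\Lambda\|\mathbf T^{-1}\|_1\|\mathbf T\mathbf Mf\|_1.$$
The projection and concentration arguments above apply unchanged to $\mathbf T\mathbf M$ and $\hat{\mathbf q}_{\rm noise}$. This proves Corollary 2. $\square$

## V. EXTENSION TO HIGHER DIMENSIONS

Let $\kappa_d(m)$ be the least number of items in $[m]^d$ that identify every distribution on $[m]^d$ from exact Euclidean distances.

**Theorem 3.** *For $d\ge3$ and $m\ge2$, with $C$ as in Theorem 1,*
$$\frac{m^{d-2}}{d}\le\kappa_d(m)\le C\,m^{d-2}\sqrt{\log m}.$$

*Proof.* Each item gives at most $d(m-1)^2+1\le dm^2$ equations, which proves the lower bound.

For the upper bound, it is enough to show that $\mathcal S\times[m]$ is identifying in $[m]^{d}$ whenever $\mathcal S$ is identifying in $[m]^{d-1}$. Let $f$ lie in the kernel of the matrix of $\mathcal S\times[m]$. For $a\in\mathcal S$ and $t\in[m]$, define the polynomial
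$$F_{a,t}(X)=\sum_{x\in[m]^{d-1}}f(x,t)X^{|x-a|^2}.$$
The equations of the item $(a,s)$ say that $\sum_tX^{(t-s)^2}F_{a,t}(X)=0$. After its rows and columns are scaled, the matrix $(X^{(t-s)^2})_{s,t\in[m]}$ becomes a Vandermonde matrix in the distinct elements $X^{-2t}$ of $\mathbb R(X)$. So every $F_{a,t}$ vanishes. Since $\mathcal S$ is identifying, $f(\cdot,t)=0$ for every $t$. $\square$

## VI. CONCLUSION AND FUTURE WORK

With exact Euclidean distances and items on the grid, $\Theta(\sqrt{\log m})$ items are necessary and sufficient to learn every preference distribution on $[m]^2$ from one answer per user. Using so few items costs at most a factor $m^{o(1)}$ in the number of users, compared with observing ideal points directly.

For $d\ge3$, our bounds differ by a factor of order $\sqrt{\log m}$, and we have not determined the exact order. In the plane, it remains open whether $O(\sqrt{\log m})$ items drawn uniformly from the whole grid suffice. It is also open whether the factor $\Lambda$ can be replaced by a power of $\log m$.
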